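\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}[2]{\mathrm{prox}_{#1}\left(#2\right)}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for the\\ Dual-Averaging Primal-Dual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual-averaging primal-dual method of Tan, Qian, Ma and Zhang minimizes composite convex functions at accelerated rates. We give a short proof of its main convergence theorem, with the same hypotheses and constants. The bound for one iteration holds because a stationary point of a convex function is a minimizer. The general case follows because a nonnegative strongly convex function dominates a quadratic. We then observe that each iteration of the stochastic method is a deterministic iteration with one dual variable. The same proof therefore gives the stochastic theorem, with a smaller constant and a bound for the last iterate.
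\end{abstract}

\section{Introduction}

We are concerned with the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(Ax)+g(x),
\end{equation}
where $A\in\R^{n\times d}$ and $f,g$ are proper closed convex functions. The Lasso and the support vector machine are typical instances. Dual averaging \cite{nesterov2009,xiao} is attractive for such problems because it tends to produce sparse iterates. Tan, Qian, Ma and Zhang \cite{tan} combined it with steps in the style of the primal-dual hybrid gradient method (PDHG, \cite{cp}), and called the result the dual-averaging primal-dual (DAPD) method. Their main theorem \cite[Theorem 2.4]{tan} bounds the primal-dual gap, and all their rates for DAPD are derived from it. A second analysis proves linear convergence of a stochastic version, SDAPD \cite[Theorem 3.5]{tan}.

The proof in \cite{tan} estimates how the minimum value of a potential function changes in each iteration. This leaves an error term, which is cancelled against a separate dual estimate. Analyses of related methods by optimistic online learning have the same shape, with one regret bound for each player \cite{orabona,wang}. Later primal-dual methods with dual averaging are analyzed by estimate sequences \cite{song,clvr}. We know of no other published proof of the two theorems of \cite{tan}.

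In this paper, we deduce the main theorem from its one-iteration case, in which dual averaging plays no part (Section \ref{sec:dapd}). We then show that this argument applies to SDAPD on every sample path, so that no stochastic version of any estimate has to be proved (Section \ref{sec:sdapd}).

Several ingredients are classical. Carrying a regularized gap inequality through an induction is the idea of Nesterov's excessive gap technique \cite{nesterov2005}. Lemma \ref{lem:one} is in substance the inequality with which his scheme starts, and which he obtains by smoothing. The matrix in our proof of that lemma is the PDHG metric of He and Yuan \cite{he}. The sampled function of Section \ref{sec:sdapd} is built on the control variate of SAGA \cite{saga}.

\medskip\noindent
{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $a_i^\top$ for the rows of $A$, and we set $R\coloneqq\|A\|$ and $\bar R\coloneqq\max_i\|a_i\|$. The point $\prox{h}{u}$ is the minimizer of $h+\frac12\|\cdot-u\|^2$, and $h^*$ is the conjugate of $h$. A function is $\zeta$-smooth if its gradient is $\zeta$-Lipschitz, and $h$ is $m$-strongly convex if $h-\frac m2\|\cdot\|^2$ is convex. We use two textbook facts \cite[Chapter 5]{beck}. First, the conjugate of a $(1/\gamma)$-smooth convex function is $\gamma$-strongly convex. Second, if $u$ minimizes a proper $m$-strongly convex function $h$, then
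\begin{equation}\label{eq:growth}
h(v)\ge h(u)+\frac m2\|v-u\|^2\qquad\text{for all }v.
\end{equation}

\section{Convergence of the Dual-Averaging Primal-Dual Algorithm}\label{sec:dapd}

DAPD works with the saddle function of \eqref{eq:problem},
\begin{equation}\label{eq:F}
F(x,y)\coloneqq g(x)+\ip{y,Ax}-f^*(y).
\end{equation}
Let $\eta_t,\tau_t,\beta_t$ be positive step sizes, and put $B_t\coloneqq\beta_0+\dots+\beta_t$ and $B_{-1}\coloneqq0$. Starting from any $(x^0,y^0)$, the method iterates
\begin{align}
\bar x^{t+1}&\coloneqq\prox{\eta_tg}{x^t-\eta_tA^\top y^t},\label{eq:xbar}\\
y^{t+1}&\coloneqq\prox{\tau_tf^*}{y^t+\tau_tA\bar x^{t+1}},\label{eq:y}\\
x^{t+1}&\coloneqq\prox{B_tg}{x^0-\textstyle\sum_{k=0}^t\beta_kA^\top y^{k+1}}.\label{eq:x}
\end{align}
Its averaged iterates are
\begin{equation}\label{eq:avg}
\hat x^T\coloneqq\frac1{B_{T-1}}\sum_{t=0}^{T-1}\beta_t\bar x^{t+1},
\qquad
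\hat y^T\coloneqq\frac1{B_{T-1}}\sum_{t=0}^{T-1}\beta_ty^{t+1}.
\end{equation}
The standing hypothesis of this section is that of \cite{tan}.

\begin{assumption}
For some $\mu,\gamma\ge0$, the function $g$ is $\mu$-strongly convex and $f$ is $(1/\gamma)$-smooth. No smoothness is required when $\gamma=0$.
\end{assumption}

The points $\bar x^{t+1},\hat x^T$ lie in $\dom g$, and $y^{t+1},\hat y^T$ lie in $\dom f^*$. So the left sides of \eqref{eq:one} and \eqref{eq:main} below equal $-\infty$ unless $x\in\dom g$ and $y\in\dom f^*$, and only that case needs proof.

We begin with a single iteration.

\begin{lemma}\label{lem:one}
Let $(x^t,y^t)$ be any point, and let $\bar x^{t+1},y^{t+1}$ be given by \eqref{eq:xbar} and \eqref{eq:y}. If $\eta_t\tau_tR^2\le1$, then for all $x$ and $y$,
\begin{equation}\label{eq:one}
F(\bar x^{t+1},y)-F(x,y^{t+1})\le\frac{\|x-x^t\|^2}{2\eta_t}
+\frac{\|y-y^t\|^2-(1+\gamma\tau_t)\|y-y^{t+1}\|^2}{2\tau_t}.
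\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:y}, $y^{t+1}$ minimizes the $(\gamma+1/\tau_t)$-strongly convex function $\frac1{2\tau_t}\|\cdot-y^t\|^2-F(\bar x^{t+1},\cdot)$. By \eqref{eq:growth}, it is therefore enough to prove \eqref{eq:one} for $y=y^{t+1}$. In that case it reads $K(x,y^{t+1})\ge0$, where
\[
K(x,v)\coloneqq g(x)-g(\bar x^{t+1})+\ip{v,A(x-\bar x^{t+1})}+\frac{\|x-x^t\|^2}{2\eta_t}+\frac{\|v-y^t\|^2}{2\tau_t}.
\]
The function $K$ is \emph{jointly} convex: it is $g(x)$ plus a quadratic with Hessian
$\left(\begin{smallmatrix}I/\eta_t&A^\top\\A&I/\tau_t\end{smallmatrix}\right)$,
which is positive semidefinite because $\eta_t\tau_tR^2\le1$. At $(\bar x^{t+1},y^t)$ this quadratic has gradient $\big(A^\top y^t+(\bar x^{t+1}-x^t)/\eta_t,\ 0\big)$, so \eqref{eq:xbar} says that $0\in\partial K(\bar x^{t+1},y^t)$. Hence
\[
K\ge K(\bar x^{t+1},y^t)=\frac{\|\bar x^{t+1}-x^t\|^2}{2\eta_t}\ge0.\qedhere
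\]
\end{proof}

The term $\|x-x^t\|^2$ in \eqref{eq:one} does not telescope. However, the slack in the inequality that we want to prove is smallest at $x^t$, and so the induction hypothesis supplies this term.

\begin{theorem}[{\cite[Theorem 2.4]{tan}}]\label{thm:main}
Let $T\ge1$, and suppose that for $0\le t<T$,
\begin{equation}\label{eq:steps}
\text{\rm(a) }\ \beta_t\le\eta_t(1+\mu B_{t-1}),\qquad
\text{\rm(b) }\ \eta_t\tau_tR^2\le1,\qquad
\text{\rm(c) }\ \frac{\beta_{t+1}}{\tau_{t+1}}\le\frac{\beta_t}{\tau_t}(1+\gamma\tau_t).
\end{equation}
Then for all $x\in\R^d$ and $y\in\R^n$,
\begin{equation}\label{eq:main}
F(\hat x^T,y)-F(x,\hat y^T)\le\frac1{B_{T-1}}\left(\frac12\|x-x^0\|^2+\frac{\beta_0}{2\tau_0}\|y-y^0\|^2\right).
\end{equation}
\end{theorem}

\begin{proof}
Fix $y\in\dom f^*$ and consider the slack
\[
S_t(x)\coloneqq\frac12\|x-x^0\|^2+\frac{\beta_0}{2\tau_0}\|y-y^0\|^2-\frac{\beta_t}{2\tau_t}\|y-y^t\|^2
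-\sum_{k<t}\beta_k\big(F(\bar x^{k+1},y)-F(x,y^{k+1})\big).
\]
It is $(1+\mu B_{t-1})$-strongly convex, and by \eqref{eq:x} its minimizer is $x^t$. Lemma \ref{lem:one}, with (b) and (c), gives $S_{t+1}\ge S_t-\frac{\beta_t}{2\eta_t}\|\cdot-x^t\|^2$. Using first \eqref{eq:growth} and then (a), we get
\begin{equation}\label{eq:induction}
S_t\ge0\quad\Longrightarrow\quad S_t\ge\frac{1+\mu B_{t-1}}2\|\cdot-x^t\|^2\quad\Longrightarrow\quad S_{t+1}\ge0 .
\end{equation}
Since $S_0=\frac12\|\cdot-x^0\|^2\ge0$, it follows that $S_T\ge0$. As $F$ is convex in $x$ and concave in $y$, Jensen's inequality now gives \eqref{eq:main}.
\end{proof}

The induction also controls the last iterate $x^T$, which is the output used in practice.

\begin{corollary}\label{cor:last}
If \eqref{eq:steps} holds and $(x^*,y^*)$ is a saddle point of $F$, then
\[
(1+\mu B_{T-1})\|x^T-x^*\|^2+\mu B_{T-1}\|\hat x^T-x^*\|^2\le\|x^0-x^*\|^2+\frac{\beta_0}{\tau_0}\|y^0-y^*\|^2.
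\]
\end{corollary}

\begin{proof}
Use the middle inequality of \eqref{eq:induction} with $t=T$ and $(x,y)=(x^*,y^*)$. By \eqref{eq:growth},
\[
F(\bar x^{k+1},y^*)-F(x^*,y^{k+1})\ge F(\bar x^{k+1},y^*)-F(x^*,y^*)\ge\frac\mu2\|\bar x^{k+1}-x^*\|^2,
\]
and Jensen's inequality finishes the proof.
\end{proof}

For example, when $\mu,\gamma>0$, the step sizes of \cite{tan} are $\eta_t=\sqrt{\gamma/\mu}/R$, $\tau_t=\sqrt{\mu/\gamma}/R$ and $\beta_t=\eta_tq^t$, with $q=1+\sqrt{\mu\gamma}/R$. They give $1+\mu B_{t-1}=q^t$ and equality throughout \eqref{eq:steps}. Both $x^T$ and $\hat x^T$ then converge at the accelerated linear rate. Last-iterate bounds of this type are known for related methods \cite{song,clvr}.

\begin{remark}
Up to an additive constant, $S_t$ is the objective of the dual-averaging step, which is also the potential $\phi_t$ of \cite{tan}. What we dispense with is the estimate of $\min\phi_{t+1}-\min\phi_t$ in \cite[Lemma 2.2]{tan}, the main computation there. That estimate handles $x^t$, $\bar x^{t+1}$ and $x^{t+1}$ together, through a three-point identity and Young's inequality, and passes an error term on to the dual estimate. Here the coupling and the averaging never meet. Lemma \ref{lem:one} involves neither $x^{t+1}$ nor $\beta_t$, and the induction needs no estimate involving $A$.
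\end{remark}

\begin{remark}
Condition (b) serves only to make $K$ convex. Moving $\frac\mu2\|x\|^2$ from $g$ into the quadratic part of $K$ shows that it can be weakened to $\eta_t\tau_tR^2\le1+\mu\eta_t$.
\end{remark}

\section{Convergence of the Stochastic DAPD Method}\label{sec:sdapd}

We turn to the finite-sum objective $\frac1n\sum_{i=1}^nf_i(\ip{a_i,x})+g(x)$, with convex $f_i:\R\to\R$. Its saddle function is
\[
\tilde F(x,y)\coloneqq g(x)+\frac1n\ip{y,Ax}-\frac1n\sum_{i=1}^nf_i^*(y_i).
\]
In iteration $t$, SDAPD draws $i=i_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and sets
\begin{align*}
\bar x^{t+1}&\coloneqq\prox{\eta g}{x^t-\tfrac\eta nA^\top y^t},\\
y_i^{t+1}&\coloneqq\prox{\tau f_i^*}{y_i^t+\tau\ip{a_i,\bar x^{t+1}}},\qquad y_j^{t+1}\coloneqq y_j^t\quad(j\ne i),\\
\bar y^{t+1}&\coloneqq y^t+n(y^{t+1}-y^t),\\
x^{t+1}&\coloneqq\prox{B_tg}{x^0-\textstyle\sum_{k=0}^t\frac{\beta_k}nA^\top\bar y^{k+1}}.
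\end{align*}
We define $\hat x^T$ by \eqref{eq:avg}. The $\sigma$-field $\F_t$ generated by $i_0,\dots,i_{t-1}$ determines $x^t$, $y^t$ and $\bar x^{t+1}$.

\begin{assumption}\label{ass:stoc}
For some $\mu,\gamma>0$, the function $g$ is $\mu$-strongly convex and each $f_i$ is $(1/\gamma)$-smooth.
\end{assumption}

Under this assumption $\tilde F$ has a unique saddle point $(x^*,y^*)$. The link with Section \ref{sec:dapd} is the sampled function
\[
F_t(x,v)\coloneqq g(x)+\frac1n\ip{y^t,Ax}+(v-y_i^t)\ip{a_i,x}-f_i^*(v),\qquad i=i_t,\quad v\in\R.
\]
It is of the form \eqref{eq:F}, with $A$ replaced by the row $a_i^\top$, $f$ by $f_i$, and $g$ by $g_t\coloneqq g+\ip{\frac1nA^\top y^t-y_i^ta_i,\cdot}$. The next lemma says that SDAPD, including its extrapolation step, is DAPD applied to these functions.

\begin{lemma}\label{lem:sample}
With $i=i_t$, the following hold.
\begin{enumerate}
\item[\rm(i)] Steps \eqref{eq:xbar} and \eqref{eq:y} for $F_t$, from $(x^t,y_i^t)$ with step sizes $\eta,\tau$, produce $(\bar x^{t+1},y_i^{t+1})$.
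\item[\rm(ii)] The point $x^t$ minimizes $\frac12\|x-x^0\|^2+\sum_{k<t}\beta_kF_k(x,y_{i_k}^{k+1})$.
\item[\rm(iii)] $\E[F_t(x,y_i^*)\mid\F_t]=\tilde F(x,y^*)$ for every $\F_t$-measurable $x\in\dom g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have $\prox{\eta g_t}{x^t-\eta y_i^ta_i}=\prox{\eta g}{x^t-\frac\eta nA^\top y^t}$, and the dual steps are identical. For (ii), use $\frac1nA^\top y^k+(y_{i_k}^{k+1}-y_{i_k}^k)a_{i_k}=\frac1nA^\top\bar y^{k+1}$. For (iii), the average of $(y_i^*-y_i^t)a_i$ over $i$ is $\frac1nA^\top(y^*-y^t)$.
\end{proof}

The following theorem contains \cite[Theorem 3.5]{tan}.

\begin{theorem}\label{thm:stoc}
Under Assumption \ref{ass:stoc}, run SDAPD with
\[
\eta=\frac1{\bar R}\sqrt{\frac\gamma{n\mu}},\qquad
\tau=\frac1{\bar R}\sqrt{\frac{n\mu}\gamma},\qquad
\beta_t=\eta\xi^t,\qquad
\xi\coloneqq1+\frac1{n+\bar R\sqrt{n/(\mu\gamma)}}.
\]
Put $\alpha\coloneqq1+(n-1)\gamma\tau/n$ and $\Delta_0\coloneqq\|x^0-x^*\|^2+\frac{\alpha\eta}\tau\|y^0-y^*\|^2$. Then for every $T\ge1$,
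\begin{equation}\label{eq:stoc}
(1+\mu B_{T-1})\,\E\|x^T-x^*\|^2+\mu B_{T-1}\,\E\|\hat x^T-x^*\|^2\le\Delta_0 .
\end{equation}
In particular,
\[
\E\|\hat x^T-x^*\|^2\le\frac{\Delta_0}{\xi^T-1}
\qquad\text{and}\qquad
\E\|x^T-x^*\|^2\le\frac{\Delta_0}{\xi^T}.
\]
\end{theorem}

\begin{proof}
Let $\theta\coloneqq\mu\eta$, so that $\gamma\tau=n\theta$, $\xi=1+\theta/(1+n\theta)$ and $\alpha=1+(n-1)\theta$. Then
\begin{equation}\label{eq:par}
\mu B_{t-1}=(1+n\theta)(\xi^t-1)\ge\xi^t-1,\qquad
\eta\tau\bar R^2=1,\qquad
\alpha\xi\le\alpha+\theta=1+n\theta .
\end{equation}
The first relation gives condition (a) of \eqref{eq:steps}. It also shows that \eqref{eq:stoc} implies the last two claims.

Put $e_t\coloneqq(y_{i_t}^t-y_{i_t}^*)^2-(1+n\theta)(y_{i_t}^{t+1}-y_{i_t}^*)^2$, and let the slack now be
\[
S_t(x)\coloneqq\frac12\|x-x^0\|^2+\sum_{k<t}\frac{\beta_ke_k}{2\tau}
-\sum_{k<t}\beta_k\big(F_k(\bar x^{k+1},y_{i_k}^*)-F_k(x,y_{i_k}^{k+1})\big).
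\]
It is $(1+\mu B_{t-1})$-strongly convex, with minimizer $x^t$ by Lemma \ref{lem:sample}(ii). By Lemma \ref{lem:sample}(i) and $\eta\tau\|a_{i_t}\|^2\le1$, Lemma \ref{lem:one} applies to $F_t$ and gives $S_{t+1}\ge S_t-\frac{\beta_t}{2\eta}\|\cdot-x^t\|^2$. So the induction \eqref{eq:induction} is valid on every sample path, and
\begin{equation}\label{eq:path}
\frac{1+\mu B_{T-1}}2\|x^T-x^*\|^2\le S_T(x^*).
\end{equation}

It remains to take the expectations of the two sums in $S_T(x^*)$. Write $i=i_t$ and $D_t\coloneqq\|y^t-y^*\|^2$. Only coordinate $i$ changes in iteration $t$, so $e_t=(1+n\theta)(D_t-D_{t+1})-n\theta(y_i^t-y_i^*)^2$. By \eqref{eq:par},
\[
\beta_t\,\E e_t=\beta_t\,\E\big[\alpha D_t-(1+n\theta)D_{t+1}\big]\le\alpha\,\E\big[\beta_tD_t-\beta_{t+1}D_{t+1}\big].
\]
Thus the first sum has expectation at most $\alpha\eta D_0/(2\tau)$.

Next, $y_i^*$ maximizes $v\mapsto v\ip{a_i,x^*}-f_i^*(v)$, so $F_t(x^*,y_i^{t+1})\le F_t(x^*,y_i^*)$. By Lemma \ref{lem:sample}(iii) and \eqref{eq:growth},
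\[
\E\big[F_t(\bar x^{t+1},y_i^*)-F_t(x^*,y_i^{t+1})\bigm|\F_t\big]
\ge\tilde F(\bar x^{t+1},y^*)-\tilde F(x^*,y^*)\ge\frac\mu2\|\bar x^{t+1}-x^*\|^2.
\]
By Jensen's inequality, the second sum has expectation at least $\frac12\mu B_{T-1}\E\|\hat x^T-x^*\|^2$. Substituting both bounds into the expectation of \eqref{eq:path} gives \eqref{eq:stoc}.
\end{proof}

\begin{remark}
The analysis of SDAPD in \cite{tan} uses three further estimates (Lemmas 3.2--3.4 there), a virtual update of all $n$ dual coordinates, and a summation by parts of dual function values. None of these is needed above. That analysis bounds $\mu B_{T-1}\E\|\hat x^T-x^*\|^2$ by our $\Delta_0$ plus
\[
2(n-1)\beta_0\big(\tilde F(x^*,y^*)-\tilde F(x^*,y^0)\big).
\]
This additional term is nonnegative, and for $n>1$ it is infinite if some $y_i^0\notin\dom f_i^*$. The bound \eqref{eq:stoc} is finite for every starting point.
\end{remark}

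\section{Conclusion}

We derived the main theorem on DAPD from the joint convexity of one function and the induction \eqref{eq:induction}. The argument looks at one iteration at a time, so the saddle function may change between iterations, and this covers SDAPD. Both theorems of \cite{tan} are obtained at full strength, together with bounds for the last iterates.

\end{document}
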